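# Learning Beyond the Graphon: A Critical Growth Rate for Training Graph Neural Networks on Growing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) can be trained on a sequence of growing graphs sampled from a graphon. Existing analyses regard the small graphs as cheap substitutes for the graphon, and the graphon neural network (WNN) as the object being learned. We ask whether this procedure can learn something better than every WNN. It can, and the growth rate decides when. For ReLU networks with $L$ layers and stable steps, we show that: (i) if the graph at step $k$ has $n_k\gg k^L$ nodes, the risk is asymptotically that of a WNN; and (ii) for graph convolutional networks of any width whose input is annihilated by the graphon, growth of order $k^L$ acts as weight decay on a different limit problem, driven by the variance of the edges. We compute the growth constant above which the solution of that problem is forgotten. On an explicit task where every WNN has risk at least $2/9$, growing graphs attain arbitrarily small risk on $N$ nodes in $O(N^{1/L})$ steps, which is optimal, while training on $N$ nodes from the same weights needs $\Omega(\sqrt N)$ steps. At logarithmic depth, $O(\log^2N)$ steps suffice.

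## I. Introduction

Graph neural networks (GNNs) alternate graph convolutions with pointwise nonlinearities. Their weights are not tied to a particular graph, so one model can be run on graphs of many sizes. When these graphs are sampled from a graphon, a GNN with fixed weights converges to a graphon neural network (WNN) [3]. The WNN is therefore the usual model for what a GNN can learn on large graphs.

Cerviño, Ruiz and Ribeiro [1] turned this limit into a training method, learning by transference, which runs gradient descent while enlarging the graph. Their analysis compares each step with the corresponding step on the graphon. It assumes that the filters do not amplify their inputs, but the algorithm does not enforce this. The weights may grow while the graph grows, and large weights magnify the sampling noise that the graphon has averaged out.

In this paper, we ask whether gradient descent can put this noise to use. *Can training on growing graphs produce a GNN that is better than every WNN, and how fast may the graphs grow if it is to do so?* Theorem 1 gives a speed limit that holds for all widths and filter lengths. Theorem 2 identifies the problem that is solved at this speed, and Theorem 3 locates the exact threshold. The following statement summarizes the consequences.

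**Theorem** (Learning beyond the graphon, informal). There is a task on which every WNN has risk at least $2/9$, and on which a ReLU graph convolutional network with $L\ge3$ layers behaves as follows.

1. Trained on graphs with $n_k\asymp k^L$ nodes, it reaches any prescribed positive risk on $N$ nodes in $O(N^{1/L})$ steps.
2. No schedule of graph sizes with stable steps reaches risk $1/5$ in $o(N^{1/L})$ steps.
3. Trained on $N$-node graphs from the same weights, it makes no progress for $\Omega(\sqrt N)$ steps.

Small graphs can thus reduce the *number* of steps as well as their cost, and they do so because they differ from the graphon. Their noise is strong enough to produce a gradient. Gradual growth then carries the solution to sizes at which the gradient at the initial weights is negligible.

### A. Related Work

The closest works are [1] and its sequel [2]. Later results show that tangent kernels [6], training on sampled subgraphs [7], adjoint gradients [8] and shallow training problems [9] approach their large-graph counterparts. The functions that GNNs with fixed weights approximate on random graphs are described in [4], [5]. Our iterates leave that class of functions, and to our knowledge this has not been shown before for training on growing graphs. Fluctuations are known to be informative: they let degree-based methods label random graphs [10], and random inputs increase the power of GNNs [11]. Our example is a version of the standard pair of regular graphons that color refinement cannot separate [12]. Advantages of curricula have been proved in other settings, such as parities [13].

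Several ideas in the proofs are borrowed. Rescaling a homogeneous network to exchange a schedule for weight decay is in the spirit of [14], and the use of Euler's identity follows [15]. Plateaus and collapse under weight decay are familiar from deep linear networks [16], [17]. We treat the kinks of the ReLU with the differential inclusion method of [18], [19] and the chain rule of [20], proving the versions that we need.

## II. Preliminary Definitions

### A. Graphons and Stochastic Graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, with shift operator $Tf(u)=\int_0^1W(u,v)f(v)\,dv$. We are given an input signal $X$ and a label $Y$ on $[0,1]$.

**AS1.** We have $|X|\le1$ and $0\le Y\le1$. There is a partition of $[0,1]$ into finitely many intervals such that $X$ and $Y$ are Lipschitz on each interval and $W$ is Lipschitz on each product of two intervals.

As in [1], node $i$ of the $n$-node stochastic graph sits at $u_i=(i-1)/n$. The entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $W(u_i,u_j)$, and $A_{ii}=0$. The graph shift is $S=S_n=A/n$. Its operator norm and its row sums are at most one.

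We write $[f]_n=(f(u_i))_{i\le n}$, $x=[X]_n$ and $y=[Y]_n$. Graph signals carry the inner product $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$, graphon signals that of $L^2[0,1]$, and weights the Euclidean one. We put $t_\pm=\max(\pm t,0)$. Constants $c,C>0$ may depend on the data and the architecture, but not on $n$.

### B. Graph and Graphon Neural Networks

Let $\rho(t)=t_+$. A GNN with $L$ layers and $K$ taps computes
$$
X_l=\rho\Big(\sum_{j=0}^{K-1}S^jX_{l-1}H^{(l,j)}\Big),\qquad X_0=x, \tag{1}
$$
where $H^{(l,j)}\in\mathbb R^{F_{l-1}\times F_l}$ and $F_0=F_L=1$. Its output is $\Phi(H;S)=X_L$. Replacing $(S,x)$ by $(T,X)$ gives the WNN $\Phi(H;W)$. The risks are
$$
\hat R(H;S)=\|\Phi(H;S)-y\|_n^2,\qquad R_n(H)=\mathbb E\,\hat R(H;S_n),\qquad R_W(H)=\|\Phi(H;W)-Y\|^2 .
$$
The *graphon optimum* $R^*$ is the infimum of $R_W$ over all weights and all architectures.

Gradients are computed by backpropagation with $\rho'(0)=0$. Since $t\rho'(t)=\rho(t)$, differentiating along the weights of any one layer returns the output. Summing over layers gives Euler's identity
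$$
\langle H,\nabla\Phi_i\rangle=L\,\Phi_i . \tag{2}
$$

### C. Learning by Transference

Given a schedule $n_0,n_1,\dots$, the algorithm of [1] with one training pair draws an independent graph at each step and sets
$$
H_{k+1}=H_k-\eta_k\nabla\hat R(H_k;S_{n_k}),\qquad \eta_k\in(0,1). \tag{3}
$$
Thus $R_N(H_k)$ is the risk of the $k$th iterate on a new graph with $N$ nodes.

**Definition 1** (Stable step). Step $k$ is stable if $\eta_k\|\nabla\hat R(H_k;S_{n_k})\|^2\le2\hat R(H_k;S_{n_k})$.

Any step that lowers the loss by $\frac{\eta_k}{2}\|\nabla\hat R\|^2$ is stable. For smooth losses this includes step sizes below the inverse Lipschitz constant of the gradient, as required in [1].

## III. The Graphon Regime

We first show that fast growth keeps the iterates close to the graphon, with no assumption on the size of the filters. The proof is in Appendix A.

**Theorem 1.** Assume AS1, and fix an architecture (1) and $H_0$. There is a constant $C$ such that, for every schedule and every run of (3) with stable steps,
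$$
\Big|\sqrt{R_N(H_k)}-\sqrt{R_W(H_k)}\Big|\le C\sqrt{\frac{(k+1)^L}{N}}\qquad\text{for all }k,N. \tag{4}
$$

If $n_k/k^L\to\infty$, it follows that $\liminf_kR_{n_k}(H_k)\ge R^*$. Moreover, improving on $R^*$ by a fixed margin on $N$ nodes takes $\Omega(N^{1/L})$ steps, whichever graphs are used for training. We show next that the exponent is exact.

## IV. Training on Growing Graphs

### A. The Limit Problem

Define
$$
\sigma(u)^2=\int_0^1W(u,v)\big(1-W(u,v)\big)X(v)^2\,dv,\qquad \psi_l=\frac{T^{l-1}\sigma}{\sqrt{2\pi}},
$$
and let $\psi=\psi_L$, $a=\|\psi\|^2$ and $b=\langle\psi,Y\rangle$.

**AS2.** The network is a graph convolutional network (GCN), $X_l=\rho(SX_{l-1}H^{(l)})$, with $L\ge3$ layers and arbitrary widths. The input satisfies $TX\equiv0$, and $b>0$.

Under AS2, the WNN with this architecture outputs zero for all weights, so the graphon gradient vanishes everywhere. On a graph, however, $\xi=\sqrt n\,Sx$ is approximately Gaussian at node $i$, with standard deviation $\sigma(u_i)$. The first ReLU turns this fluctuation into a mean, and the later layers average it.

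To describe the result, put $\tau_k=n_k^{1/L}$ and $Z_k=H_k/\sqrt{\tau_k}$. For weights $Z=(Z^{(1)},\dots,Z^{(L)})$, define row vectors
$$
p_1=|Z^{(1)}|,\qquad q_l=p_{l-1}Z^{(l)},\qquad p_l=\rho(q_l)\quad(2\le l\le L),
$$
with the absolute value taken entrywise, and let $g(Z)=p_L$. This function is homogeneous of degree $L$, and
$$
0\le g(Z)\le\prod_l\|Z^{(l)}\|\le\big(\|Z\|^2/L\big)^{L/2}. \tag{5}
$$
We will see that the GCN with weights $n^{1/(2L)}Z$ outputs approximately $g(Z)\psi$. Accordingly, let
$$
\phi(m)=\|m\psi-Y\|^2=R^\circ+\frac{(b-am)^2}{a},\qquad V_\lambda(Z)=\phi(g(Z))+\frac\lambda2\|Z\|^2,
$$
where $R^\circ=\|Y\|^2-b^2/a$.

**Definition 2** (Critical point). An admissible slope of $|\cdot|$ or $\rho$ at $t$ is an element of its subdifferential at $t$. Let $\mathcal J_l(Z)$ be the convex hull of the Jacobians of $p_l$ obtained from the chain rule with admissible slopes, and let $\mathcal J=\mathcal J_L$. Put
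$$
D(Z)=\alpha_+\mathcal J(Z)-\alpha_-\mathcal J(Z),\qquad \alpha_\pm=2\int_0^1\psi\,\big(g(Z)\psi-Y\big)_\pm .
$$
We call $Z$ critical for $V_\lambda$ if $0\in D(Z)+\lambda Z$.

Since $\alpha_+-\alpha_-=\phi'(g(Z))$, this is the usual notion away from the kinks. The following lemma is proved in Appendix B.

**Lemma 1.** There is a finite set $\Gamma\subset(0,L^{-L/2}]$, depending only on the architecture, with the following property. For every $\lambda>0$ and every nonzero critical point $Z$ of $V_\lambda$, the number $\gamma=g(Z)/\|Z\|^L$ belongs to $\Gamma$, and $g=g(Z)$ satisfies
$$
2L\,g^{1-2/L}(b-ag)=\lambda\,\gamma^{-2/L}. \tag{6}
$$
In particular, $0<g<b/a$, and $V_\lambda$ has finitely many critical values.

### B. Growth as Weight Decay

Fix a constant step size $\eta\in(0,1)$, a rate $\lambda>0$ and a tensor $Z_0$. We run (3) with
$$
n_k=\big\lceil(n_0^{1/L}+2\eta\lambda k)^L\big\rceil,\qquad H_0=n_0^{1/(2L)}Z_0 . \tag{7}
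$$
The initial weights are scaled to the first graph and do not depend on any target size. Although (3) has no regularizer, it behaves as a descent method for $V_\lambda$. The proof is in Appendix C.

**Theorem 2.** Assume AS1 and AS2, and fix $\eta,\lambda,Z_0$ and $\epsilon>0$. If $n_0$ is large enough, then with probability at least $1-\epsilon$ the run (7) has the following properties.

(a) For every $k$, step $k$ is stable, $\|Z_{k+1}-Z_k\|\le\epsilon$, and $V_\lambda(Z_k)\le V_\lambda(Z_0)+\epsilon$.

(b) Every limit point of $(Z_k)$ is critical for $V_\lambda$.

(c) $R_{n_k}(H_k)-\phi(g(Z_k))\to0$.

### C. The Critical Growth Rate

The function $f(m)=2m^{1-2/L}(b-am)$ increases up to $m_c$ and decreases afterwards, where
$$
m_c=\frac{L-2}{2L-2}\cdot\frac ba,\qquad \lambda_c:=f(m_c)=\frac{Lb}{L-1}\,m_c^{1-2/L}.
$$
Our main result shows that $\lambda_c$ is a sharp threshold, whatever the widths.

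**Theorem 3.** Assume AS1 and AS2. For every $\epsilon>0$, each of the following conclusions about the run (7) holds with probability at least $1-\epsilon$, once $n_0$ is large enough in terms of $\epsilon,\eta,\lambda$ and $Z_0$.

(i) If $\lambda>\lambda_c$, then $R_{n_k}(H_k)\to\|Y\|^2$ for every $Z_0$.

(ii) If $\lambda<\lambda_c$, there is a nonempty open set of $Z_0$ for which
$$
\limsup_kR_{n_k}(H_k)\le R^\circ+\Big(\frac{L}{2L-2}\Big)^2\frac{b^2}{a}<\|Y\|^2 .
$$

(iii) For every $Z_0$ with $0<g(Z_0)<2b/a$, there are $C,\lambda_0>0$ such that, if $\lambda\le\lambda_0$,
$$
\limsup_kR_{n_k}(H_k)\le R^\circ+C\lambda^2 .
$$

*Proof.* We apply Theorem 2, with a smaller $\epsilon$ where needed. The iterates $Z_k$ are bounded by (a). By (b) and (c), it suffices to evaluate $\phi\circ g$ at their limit points, which are critical.

(i) Since $\gamma^{-2/L}\ge L$, equation (6) gives $\lambda\le f(g)\le\lambda_c$ at any nonzero critical point. Hence $Z_k\to0$, and $\phi(0)=\|Y\|^2$.

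(ii) Let $v(m)=\phi(m)+\frac{\lambda L}{2}m^{2/L}$. By (5), $V_\lambda(Z)\ge v(g(Z))$. Equality holds if the nonzero weights form a single path through the network and are positive and equal. Since
$$
v'(m)=m^{2/L-1}\big(\lambda-f(m)\big)
$$
is negative at $m_c$, the open set $\{g>m_c,\ V_\lambda<v(m_c)\}$ is nonempty. Take $Z_0$ in this set.

If a step crossed the set $\{g=m_c\}$, a point with $V_\lambda\ge v(m_c)$ would lie within $\epsilon$ of a point with $V_\lambda\le V_\lambda(Z_0)+\epsilon$. For small $\epsilon$, this contradicts the uniform continuity of $V_\lambda$ on bounded sets. Every limit point therefore has $m_c\le g<b/a$. This gives $\phi(g)\le\phi(m_c)$, which is the stated bound.

(iii) We have $\phi(g(Z_0))=\phi(0)-2\delta$ for some $\delta>0$. For small $\lambda$ and $\epsilon$, (a) gives $\phi(g)\le\phi(0)-\delta$ at every limit point. Hence $g\ge g_1$ for some $g_1>0$ independent of $\lambda$. Since $\min\Gamma>0$, equation (6) yields $0<b-ag\le C\lambda$. ∎

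The transition is discontinuous. Below $\lambda_c$, the improvement over $\|Y\|^2$ in (ii) does not vanish as $\lambda\uparrow\lambda_c$. Above $\lambda_c$, even a network that starts at the best solution forgets it. The condition in (iii) can be met by scaling any $Z_0$ with $g(Z_0)>0$.

Two complements are proved in Appendix D. The first covers slower schedules, including linear growth. The second covers training without growth.

**Proposition 1.** Assume AS1 and AS2, with all widths equal to one. Fix $\eta\in(0,1)$, $1\le\alpha<L$, $z_0>0$ and $\epsilon>0$. Let $n_k=\lceil(k_0+k)^\alpha\rceil$, and start every weight at $n_0^{1/(2L)}z_0$. If $k_0$ is large enough, then $R_{n_k}(H_k)\to R^\circ$ with probability at least $1-\epsilon$.

**Proposition 2.** Assume AS1 and AS2, fix $H_0$, and let $n_k=N$ for all $k$. With probability tending to one as $N\to\infty$, for all step sizes in $(0,1)$ and all $k\le c\sqrt N$,
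$$
R_N(H_k)\ge\|Y\|^2-C/\sqrt N .
$$
The constants may depend on $H_0$.

## V. A Task That No Graphon Neural Network Solves

Consider a clique next to a random community with the same limiting degree:
$$
W=\mathbf 1_{[0,1/3)^2}+\tfrac12\mathbf 1_{[1/3,1]^2},\qquad X(u)=\cos(6\pi u),\qquad Y=\mathbf 1_{[1/3,1]} . \tag{8}
$$
If $h$ has period $1/3$, then $Th$ is the constant $\int_0^{1/3}h$. Thus $TX=0$, and the output $h$ of every WNN has period $1/3$. Its risk is
$$
\int_0^{1/3}\big(h^2+2(h-1)^2\big)\ge\frac29 .
$$
This bound holds for every architecture, even with biases or other activations.

On the other hand, $\sigma^2=Y/12$ and $TY=Y/3$. Hence $\psi_l=3^{1-l}Y/\sqrt{24\pi}$, and $R^\circ=0$.

**Corollary 1.** Consider (8) and a GCN with $L\ge3$ layers and any widths. For each $\epsilon\in(0,1/5)$ and $\eta\in(0,1)$, there are weights $H_0$ and a schedule, both independent of $N$, such that the following hold.

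(i) With probability at least $1-\epsilon$, all steps are stable and, for every large $N$, the last iterate with $n_k\le N$ has $k=O(N^{1/L})$ and $R_N(H_k)\le\epsilon$.

(ii) Under any schedule with stable steps, $R_N(H_k)\le1/5$ requires $k=\Omega(N^{1/L})$.

(iii) Under the constant schedule $n_k=N$, with probability tending to one, $R_N(H_k)\ge2/3-o(1)$ for all $k\le c\sqrt N$.

*Proof.* For (i), use Theorem 3(iii) with $C\lambda^2<\epsilon$. The last $k$ with $n_k\le N$ satisfies $k\le N^{1/L}/(2\eta\lambda)$ and $n_k/N\to1$. By (11) below, $R_N(H_k)=\phi(g(Z_k))+o(1)$. Part (ii) follows from Theorem 1, because $1/5<2/9$. Part (iii) is Proposition 2. ∎

If the depth may grow, the saving in steps becomes exponential. In the next theorem the initial weight $3$ gives each aggregation unit gain, since $\|T\|=1/3$. The proof is in Appendix E.

**Theorem 4.** Consider (8) and a GCN of width one and depth $L=\lceil\log N\rceil$, with all weights initialized at $3$. Fix $\epsilon\in(0,1/4)$. The following hold with probability tending to one as $N\to\infty$.

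(i) With $\eta=1/L$, a nondecreasing deterministic schedule ending at $N$ gives $R_N(H_k)\le3\epsilon^2$ after $O_\epsilon(\log^2N)$ steps. It satisfies $\sum_kn_k^2=O_\epsilon(N^2)$.

(ii) With $n_k=N$ and any step sizes in $(0,1)$, we have $R_N(H_k)\ge2/3-o(1)$ for all $k\le\sqrt N/L$.

The entire run in (i) therefore costs as much as a bounded number of steps on the target graph.

**Remark 1** (Smooth graphons). At fixed depth, the gap does not depend on the jumps or the disconnectedness of (8). Convolve $Y$, and $W$ in both variables, on the circle with a smooth even probability density of width $\delta$. Then replace $W$ by $(1-\delta)W+\delta/2$. The new shift still maps functions of period $1/3$ to constants and annihilates $X$. By continuity in $L^2$, we have $R^\circ\to0$ and $\liminf R^*\ge2/9$ as $\delta\to0$.

**Remark 2** (Scope). Theorem 1 covers every network (1), whereas the positive results need AS2. They do not contradict [1], because our filters become amplifying. The lower bounds concern gradient descent with bounded steps from weights not scaled to $N$. They do not apply to a learner who already knows to multiply the weights by $N^{1/(2L)}$, or to normalized architectures. The growing schedule finds this scale by plain gradient descent.

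## VI. Conclusions

We have shown that the object learned on growing graphs depends on how fast they grow. Growth faster than $k^L$ ties a stable run to the graphon. For GCNs whose input the graphon annihilates, growth of order $k^L$ solves a regularized problem built from the edge variances, and the solution survives only up to an explicit rate. That solution can be better than every WNN, and growing graphs reach it in the optimal order of steps. Whether the same happens when the network must first learn to cancel a nonzero graphon signal remains open.

## Appendix A. Proof of Theorem 1

*Growth of the weights.* Since $\|y\|_n\le1$,
$$
\langle\Phi,y-\Phi\rangle_n=\langle y,y-\Phi\rangle_n-\hat R\le\tfrac12(1-\hat R).
$$
By (2) and stability,
$$
\begin{aligned}
\|H_{k+1}\|^2&=\|H_k\|^2+4L\eta_k\langle\Phi,y-\Phi\rangle_n+\eta_k^2\|\nabla\hat R\|^2\\
&\le\|H_k\|^2+2L\eta_k(1-\hat R)+2\eta_k\hat R\le\|H_k\|^2+2L .
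\end{aligned}
$$
Thus $\|H_k\|^2\le\|H_0\|^2+2Lk$.

*Transferability.* This step is the standard layerwise argument [3], [4], with the dependence on the weights made explicit. Fix $H$ with $\|H\|\le B$, where $B\ge1$. Let $\|h\|_*$ be the supremum norm of $h$ plus its largest Lipschitz constant on the intervals of AS1. We have $\|\rho(h)\|_*\le\|h\|_*$ and $\|Th\|_*\le C\|h\|_*$. Hence the WNN features in layer $l$ have norm at most $CB^l$.

For deterministic $h$, each entry of $S[h]_N-[Th]_N$ has mean $O(\|h\|_*/N)$ and variance at most $\|h\|_*^2/N$. Because $\|S\|\le1$, every vector $z$ satisfies
$$
\|S^jz-[T^jh]_N\|_N\le\|z-[h]_N\|_N+\sum_{r<j}\|S[T^rh]_N-[T^{r+1}h]_N\|_N .
$$
Let $e_l$ be the root mean square difference between the GNN features and the sampled WNN features in layer $l$. Then $e_0=0$ and $e_l\le CB(e_{l-1}+B^{l-1}N^{-1/2})$. Therefore $e_L\le CB^LN^{-1/2}$.

Finally, $\|[h]_N\|_N$ is the $L^2$ norm of a step function within $C\|h\|_*N^{-1/2}$ of $h$. Applying this to $h=\Phi(H;W)-Y$ gives
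$$
\big|\sqrt{R_N(H)}-\sqrt{R_W(H)}\big|\le CB^LN^{-1/2}.
$$
Taking $B^2=1+\|H_0\|^2+2Lk$ proves (4). ∎

## Appendix B. Proof of Lemma 1

The maps $\mathcal J$ and $D$ are locally bounded, have closed graphs, and take compact convex values. Also $\mathcal J(tZ)=t^{L-1}\mathcal J(Z)$ for $t>0$. As in (2),
$$
\langle B,Z\rangle=Lg(Z)\qquad\text{for all }B\in\mathcal J(Z). \tag{9}
$$
Along a locally Lipschitz curve $Z(s)$, for almost every $s$,
$$
\langle B,\dot Z(s)\rangle=\tfrac{d}{ds}g(Z(s))\qquad\text{for all }B\in\mathcal J(Z(s)). \tag{10}
$$
Indeed, the entries of $Z^{(1)}$ and of the $q_l$ are locally Lipschitz in $s$. At almost every $s$ they are all differentiable, and those that vanish have derivative zero. At such $s$, the chain rule is valid with any admissible slopes.

Let $\Sigma=\{Z:\|Z\|=1,\ Z\in\operatorname{span}\mathcal J(Z)\}$. If $Z=\sum_jc_jB_j\in\Sigma$, with $B_j\in\mathcal J(Z)$, then (9) gives $1=Lg(Z)\sum_jc_j$. Thus $g(Z)>0$ and $\sum_jc_j\ne0$.

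The set $\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set has finitely many connected components, and two points of one component are joined in it by a continuous path that is $C^1$ outside a finite set [21, Ch. 2]. Along such a path, (10) gives
$$
0=\langle Z,\dot Z\rangle=\Big(\sum_jc_j\Big)\tfrac{d}{ds}g(Z)
$$
almost everywhere. So $g$ is constant on each component, and $\Gamma=g(\Sigma)$ is finite. By (5), $\Gamma\subset(0,L^{-L/2}]$.

A nonzero critical point $Z$ belongs to $\operatorname{span}\mathcal J(Z)$, so $Z/\|Z\|\in\Sigma$ and $\gamma\in\Gamma$. Pairing $0\in D(Z)+\lambda Z$ with $Z$ gives $\lambda\|Z\|^2=2Lg(b-ag)$. Substituting $\|Z\|^2=(g/\gamma)^{2/L}$ gives (6). For each $\gamma$, equation (6) has at most two solutions $g$, and the pair $(g,\gamma)$ determines $V_\lambda(Z)$. ∎

## Appendix C. Proof of Theorem 2

Recall that $\xi=\sqrt n\,Sx$. Call a graph *good* if
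$$
\|S\xi_\pm-[\psi_2]_n\|_\infty\le n^{-1/3}\quad\text{and}\quad\|S[\psi_l]_n-[\psi_{l+1}]_n\|_\infty\le n^{-1/3}\quad(2\le l<L).
$$

**Lemma 2.** The graph $S_n$ is good with probability at least $1-C\exp(-cn^{1/3})$.

*Proof.* Each $\psi_l$, $l\ge1$, is piecewise Hölder with exponent $1/2$. Hence $\mathbb E(S[\psi_l]_n)_i=\psi_{l+1}(u_i)+O(n^{-1/2})$. Hoeffding's inequality and a union bound give $\|S[\psi_l]_n-[\psi_{l+1}]_n\|_\infty\le n^{-1/3}/3$ for $1\le l<L$, with the stated probability.

Next, $\xi_j=n^{-1/2}\sum_rA_{jr}x_r$ has mean $O(n^{-1/2})$, because $TX=0$. Its variance is $\sigma(u_j)^2+O(1/n)$. We use the $L^1$ Berry–Esseen bound [22, Ch. 4]: a sum of independent centered variables $\zeta_r$ with total variance $s^2>0$ is within Wasserstein distance $Cs^{-2}\sum_r\mathbb E|\zeta_r|^3$ of $\mathcal N(0,s^2)$. Here $|\zeta_r|\le n^{-1/2}$, so this distance is $O(n^{-1/2})$. The case $s=0$ is trivial. Therefore, uniformly in $j$,
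$$
\mathbb E(\xi_j)_\pm=\psi_1(u_j)+O(n^{-1/2}).
$$

Fix $i$, and let $\xi'_j$ be $\xi_j$ without the term $r=i$, so that $|\xi_j-\xi_j'|\le n^{-1/2}$. Condition on row $i$ of $A$. The variable $\Theta=n^{-1}\sum_{j\ne i}A_{ij}(\xi'_j)_\pm$ has conditional mean $(S[\psi_1]_n)_i+O(n^{-1/2})$. Each remaining edge changes $\Theta$ by at most $2n^{-3/2}$. By McDiarmid's inequality, a deviation larger than $t$ has probability at most $2e^{-nt^2}$. Take $t=n^{-1/3}/3$ and a union bound over $i$ and the two signs. ∎

Write $\Psi(Z)=\Phi(n^{1/(2L)}Z;S)=\sqrt n\,\Phi(Z;S)$ and $G(Z)=\nabla_Z\|\Psi(Z)-y\|_n^2$.

**Lemma 3.** On good graphs, $\Psi_i$ and $\nabla\Psi_i$ are bounded on bounded sets of weights, uniformly in $n$ and $i$. Along any sequence of good graphs with $n\to\infty$ and weights $Z'\to Z$,
$$
\|\Psi(Z')-g(Z)[\psi]_n\|_\infty\to0,\qquad\operatorname{dist}\big(G(Z'),D(Z)\big)\to0 .
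$$

*Proof.* Let $X_l$ denote the features of $\Psi$, so that $X_1=\rho(\xi Z'^{(1)})$. Then
$$
SX_1=(S\xi_+)\,Z'^{(1)}_++(S\xi_-)\,Z'^{(1)}_- .
$$
Boundedness follows from this formula and the bound on the row sums of $S$.

We claim that for $1\le l<L$, uniformly in $i$, row $i$ of $SX_l$ equals $\psi_{l+1}(u_i)p_l+o(1)$, and its Jacobian is within $o(1)$ of $\psi_{l+1}(u_i)\mathcal J_l(Z)$. For $l=1$, this follows from the same formula, since the signs of the entries of $Z'^{(1)}$ are eventually admissible slopes at $Z^{(1)}$.

Suppose the claim holds for $l$. The next preactivation at node $i$ is $\psi_{l+1}(u_i)q_{l+1}+o(1)$. Fix $\theta>0$. At nodes with $\psi_{l+1}(u_i)\ge\theta$, the slopes used by backpropagation are eventually admissible at $q_{l+1}$. At the other nodes, the Jacobian of the preactivation is $O(\theta)+o(1)$, so the slopes do not matter. Let $\theta\to0$. Row $i$ of $X_{l+1}$ is then $\psi_{l+1}(u_i)p_{l+1}+o(1)$, and its Jacobian is $\psi_{l+1}(u_i)B_i+o(1)$ with $B_i\in\mathcal J_{l+1}(Z)$.

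If $l+1<L$, apply $S$. Its entries and $\psi_{l+1}$ are nonnegative, so by convexity
$$
\sum_jS_{ij}\psi_{l+1}(u_j)B_j\in(S[\psi_{l+1}]_n)_i\,\mathcal J_{l+1}(Z).
$$
Goodness now gives the claim for $l+1$.

At the last layer we obtain the statement about $\Psi$, together with
$$
G(Z')=\frac2n\sum_i\big(g(Z)\psi(u_i)-y_i\big)\psi(u_i)B_i+o(1),\qquad B_i\in\mathcal J(Z).
$$
Separate the positive and negative coefficients. Their total masses are Riemann sums for $\alpha_+$ and $\alpha_-$, and $\mathcal J(Z)$ is convex. ∎

On any graph, $\|\Psi(Z)\|_\infty\le C\sqrt n$ for bounded $Z$. Lemmas 2 and 3 therefore imply
$$
R_n(n^{1/(2L)}Z)\to\phi(g(Z))\quad\text{uniformly on bounded sets.} \tag{11}
$$

In the variables $Z_k$, the update (3) reads
$$
Z_{k+1}=\sqrt{\tau_k/\tau_{k+1}}\,\big(Z_k-\mu_kG(Z_k)\big),\qquad\mu_k=\eta/\tau_k . \tag{12}
$$
Under (7), $\tau_{k+1}-\tau_k=2\eta\lambda+O(\tau_k^{1-L})$ and $\sum_k\mu_k=\infty$. Hence, on good graphs and bounded sets,
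$$
Z_{k+1}=Z_k-\mu_k\big(G(Z_k)+\lambda Z_k+o(1)\big), \tag{13}
$$
where the error tends to zero uniformly as $n_k\to\infty$. From now on write $V=V_\lambda$.

**Lemma 4.** Let $\mathcal K$ be a compact set without critical points, and let $\theta>0$. There are $t,\delta>0$ and $\bar n$ with the following property. Suppose all graphs are good, $n_k\ge\bar n$ and $Z_k\in\mathcal K$. Let $k'$ be the first index with $\sum_{j=k}^{k'-1}\mu_j\ge t$. Then $V(Z_j)\le V(Z_k)+\theta$ for $k\le j\le k'$, and $V(Z_{k'})\le V(Z_k)-\delta$.

*Proof.* There are $\nu>0$ and a compact neighborhood $\mathcal K'$ of $\mathcal K$ on which all elements of $D(Z)+\lambda Z$ have norm at least $\nu$. By Lemma 3 and (13), steps taken from $\mathcal K'$ have length $O(\mu_j)$. For small $t$ and large $\bar n$, the iterates up to $k'$ thus stay in $\mathcal K'$ and satisfy the first assertion.

Put $\delta=\nu^2t/2$. If the second assertion fails for every $\bar n$, choose offending runs with $n_k\to\infty$. Interpolate each run linearly, giving step $j$ the duration $\mu_j$. A subsequence converges uniformly on $[0,t]$ to a Lipschitz curve $Z(s)$, and its derivatives converge weakly in $L^2$.

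By Lemma 3 and (13), the distance from these derivatives to $-D(Z(s))-\lambda Z(s)$ tends to zero, boundedly, for almost every $s$. The $L^2$ selections of this set-valued map form a closed convex set, which is weakly closed. Hence $-\dot Z\in D(Z)+\lambda Z$ almost everywhere. By (10),
$$
\tfrac{d}{ds}V(Z(s))=-\|\dot Z(s)\|^2\le-\nu^2 .
$$
So $V$ falls by at least $2\delta$ along the limit curve, which contradicts the choice of the runs. ∎

*Proof of Theorem 2.* For large $n_0$ the sizes $n_k$ are strictly increasing. By Lemma 2, all graphs are then good with probability at least $1-\epsilon$. We work on this event.

The sublevel sets of $V$ are compact. Suppose $[v,v+\theta]$ contains no critical value. We claim that, for sufficiently large $n_k$,
$$
V(Z_k)\le v+\theta\quad\Longrightarrow\quad V(Z_j)\le v+2\theta\ \text{ for all }j\ge k. \tag{14}
$$
If $V(Z_k)<v$, one short step leaves $V\le v+\theta$. Otherwise apply Lemma 4 with $\mathcal K=\{v\le V\le v+\theta\}$. It gives a later index with $V\le v+\theta$, and $V\le v+2\theta$ in between. Repeating this argument proves (14).

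By Lemma 1, we may choose such $v,\theta$ with $V(Z_0)<v<v+2\theta<V(Z_0)+\epsilon$. Then (14) gives the bound on $V$ in (a). The iterates are therefore bounded, and their steps have length $O(1/\tau_0)$. Lemma 3 and the Cauchy–Schwarz inequality give
$$
\eta\|\nabla_H\hat R\|^2=\mu_k\|G(Z_k)\|^2\le C\mu_k\hat R ,
$$
so all steps are stable for large $n_0$. This proves (a).

If $V(Z_k)$ did not converge, we could place an interval $[v,v+2\theta]$ without critical values strictly between its lower and upper limits. This contradicts (14), so $V(Z_k)$ converges. If a limit point were not critical, Lemma 4 applied to a small closed ball around it would give infinitely many decreases of $V$ by a fixed amount. This contradicts convergence and proves (b). Part (c) follows from (11). ∎

## Appendix D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The sizes are strictly increasing, so all graphs are good with probability at least $1-\epsilon$ when $k_0$ is large. For width one and positive weights, $\Psi$ is the product of the weights times $S^{L-1}\xi_+$. The weights therefore remain equal, and we denote their rescaled value by $z_k$.

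Since $\alpha<L$, we have $\tau_{k+1}-\tau_k\to0$ as $k_0+k\to\infty$, and $\sum_k\mu_k=\infty$. By (12) and Lemma 3,
$$
z_{k+1}=z_k+\mu_k\big(2z_k^{L-1}(b-az_k^L)+o(1)\big),
$$
uniformly on compact subsets of $(0,\infty)$.

Let $z_*=(b/a)^{1/L}$ and $I=[\min(z_0,z_*)/2,\,2\max(z_0,z_*)]$. The drift points toward $z_*$, and on $I$ it is bounded away from zero outside any neighborhood of $z_*$. For large $k_0$, the iterates thus stay in $I$. As $\mu_k\to0$ and $\sum_k\mu_k=\infty$, they eventually enter and remain in every neighborhood of $z_*$. Now apply (11). ∎

*Proof of Proposition 2.* With probability tending to one, the first $\lceil\sqrt N\rceil$ graphs are good. Since $\Phi(H;S)=N^{-1/2}\Psi(H)$, Lemma 3 gives $\|\nabla\hat R\|\le CN^{-1/2}$ on the ball $\|H-H_0\|\le1$. The iterates stay in this ball for $c\sqrt N$ steps. In the ball, Lemmas 2 and 3 give $R_N(H)=\|y\|_N^2+O(N^{-1/2})$, and $\|y\|_N^2=\|Y\|^2+O(1/N)$. ∎

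## Appendix E. Proof of Theorem 4

Here goodness refers to depth three, so the constants in Lemma 2 do not depend on $L$. Part (i) will use $O_\epsilon(L^2)$ graphs with at least $L^4$ nodes each, and part (ii) at most $\sqrt N$ graphs with $N$ nodes. In both cases all graphs are good with probability tending to one.

On a good graph from (8), we have $3Sy=y+O(n^{-1/3})$ in the supremum norm, and the row sums of $3S$ are at most $1+O(n^{-1/3})$. For $n\ge L^4$, it follows that
$$
3^LS^{L-1}\xi_+=c_0(y+e),\qquad c_0=\frac{3}{\sqrt{24\pi}},\qquad\|e\|_\infty=O(Ln^{-1/3})=o(1).
$$

The weights remain equal while they are positive. Call their common value $w_k$, and put $m_k=c_0(w_k/3)^L/\sqrt{n_k}$. The output is $m_k(y+e)$. Both $a_k=\|y+e\|_{n_k}^2$ and $b_k=\langle y+e,y\rangle_{n_k}$ equal $2/3+o(1)$, uniformly in $k$. The update (3) gives
$$
\log\frac{m_{k+1}}{m_k}=L\log\Big(1+\frac{2\eta_km_k(b_k-a_km_k)}{w_k^2}\Big)-\beta_k,\qquad\beta_k=\frac12\log\frac{n_{k+1}}{n_k}. \tag{15}
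$$

*Part (i).* Keep $n_k=L^4$ for the first $\lceil80L^2/(c_0\epsilon)\rceil$ steps. Then set $n_{k+1}=\min\{N,\lfloor(1+\epsilon/40)n_k\rfloor\}$ until $N$ is reached. This schedule has the stated length and cost, and $0\le\beta_k\le\epsilon/80$.

Let $N$ be large. As long as $m_0\le m_k\le2$, the definition of $m_k$ and the bound $L\ge\log N$ give $3\le w_k\le6$. The first term on the right of (15) is then $\kappa_km_k(b_k-a_km_k)$, with $\kappa_k\in[1/20,1/4]$. We use three consequences.

1. If $m_k\le1+\epsilon$, then $b_k-a_km_k\le\frac23(1+\epsilon-m_k)$. The right side of (15) is at most $(1+\epsilon-m_k)/(1+\epsilon)\le\log((1+\epsilon)/m_k)$. Hence $m_{k+1}\le1+\epsilon$.
2. If $m_k\le1-\epsilon$, then $b_k-a_km_k\ge\epsilon/2$. The right side of (15) is at least $\epsilon m_k/40-\beta_k$.
3. If $|m_k-1|\le\epsilon$, then the right side of (15) is at least $-\epsilon$. Hence $m_{k+1}\ge1-2\epsilon$.

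Since $1-2\epsilon\ge1/2$, these facts show that $[1-2\epsilon,1+\epsilon]$ is invariant.

In the first phase $\beta_k=0$. While $m_k\le1-\epsilon$, the second fact shows that $1/m_k$ falls by at least $\epsilon/80$ per step. As $1/m_0=L^2/c_0$, the iterates enter the invariant interval during this phase.

When $n_k=N$, the loss on a new good graph is at most $\frac83\epsilon^2+o(1)$. On any graph the output is at most $6^L=N^{O(1)}$, so by Lemma 2 the other graphs contribute $o(1)$ to the risk. This proves (i).

*Part (ii).* Now $m_0=c_0/\sqrt N$ and $\beta_k=0$. While $m_k\le2m_0$, we have $0\le b_k-a_km_k\le1$, so $w_k\ge3$. The right side of (15) then lies in $[0,Lm_0]$. Since $c_0<\log2$, we obtain $m_k\le2m_0$ for all $k\le\sqrt N/L$. As in part (i), the risk is $\frac23(1-m_k)^2+o(1)=\frac23-o(1)$. ∎
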